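\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Inverse-Inverse Reinforcement Learning Is Reinforcement Learning. When a Strategy Can Be Hidden from an Adversary Who Knows the Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker that answers probes optimally exposes its strategy to inverse reinforcement learning (IRL). Inverse IRL (I-IRL) gives up some performance to conceal the strategy. {\em What can be concealed when the adversary knows the masking scheme, adapts its probes, and may use any estimator?} We answer this for every decision problem with bounded payoffs. Let $\rho$ be the limiting minimax average regret of a reinforcement learner that does not know the strategy and sees one noisy reward bit per round. If the decision maker accepts an average loss $\eps>\rho$, it can answer $K$ probes with leakage bounded independently of $K$, even in the sense of pure differential privacy. If $\eps<\rho$, every scheme leaks at least $2K(\rho-\eps)^2$ nats. Thus a strategy can be hidden at arbitrarily small cost exactly when it can be learned. We also give an exact formula for the least leakage. It yields a characterization of learnability for contextual bandits with adaptive contexts and arbitrary action sets. Finally, we show that the least leakage is of order $H\log A/\eps^2$ for linear rewards in Markov decision processes with $H$ steps and $A$ actions, and of order $\eps^{-(m+1)/2}$, up to a logarithm, in Afriat's model with $m$ goods.
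\end{abstract}

\section{Introduction}
Consider a decision maker with a private strategy, such as a utility function, a resource budget, or the reward of a Markov decision process (MDP). An adversary presents it with a sequence of decision problems, called probes, and records the responses. IRL \cite{NR} and revealed preference \cite{Afriat} turn such records into estimates of the strategy.

Pattanayak, Krishnamurthy and Berry \cite{PKB} asked how the responses should be distorted to prevent this, and named the problem I-IRL. Their scheme shrinks the margin by which the true budget passes one revealed preference test. They left open what happens when the adversary knows about the masking, and which probes such an adversary should send. Their later paper \cite{PKB2} also assumes an unaware adversary.

We drop that assumption and allow any IRL algorithm. {\em Which strategies can be hidden over an arbitrarily long horizon, and how much performance must be given up?} Good responses say something about the strategy, and such disclosures normally add up over time. We show that they stop adding up above one critical level of loss. This level is the regret of ordinary reinforcement learning (RL) on the same problem.

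{\em Outline and Main Results.}
Sec.~\ref{sec:game} defines the game. Theorem~\ref{thm:value} gives its value: the least leakage is minus the logarithm of the best chance that a policy ignorant of the strategy performs well by luck. Sec.~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which locates the threshold between bounded and linearly growing leakage. It rests on Theorem~\ref{thm:horizon}, which extends any mask to every horizon with no extra leakage, and on Theorem~\ref{thm:sample}, which compares leakage with the sample complexity of RL. Sec.~\ref{sec:examples} computes the leakage for linear budgets and rewards (Theorem~\ref{thm:linear}) and for arbitrary monotone preferences (Theorem~\ref{thm:afriat}). All proofs are in the appendix.

\noindent{\bf Related Work.}
Besides \cite{PKB,PKB2}, obfuscation of decisions is studied in \cite{LMRW}, and differential privacy for rewards in \cite{Ben,Pra}. These works design or evaluate particular mechanisms. Private answers to adaptive linear queries are studied in \cite{HR,NT}, where the protected object is one record of a dataset. We protect the whole strategy and ask only for good average performance.

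The closest technical work concerns fractional covers. For bandits without contexts, the maximin volume of \cite{HY}, or equivalently the fractional covering number, characterizes learnability \cite{HW,CFH}. Our formula for the leakage is a sequential version of this quantity. Bounds for several contextual models appear in \cite{CR}. For binary and real-valued prediction, \cite{ABD,BDR} construct sequential fractional covers whose size does not depend on the horizon. Our results apply to arbitrary losses and action sets, identify the exact threshold, and connect it to privacy. We know of no earlier characterization of learnability that allows adaptive contexts together with arbitrary action sets.

Several ingredients come from elsewhere. Lemma~\ref{lem:sim} is the contextual Shtarkov identity of \cite{LAR}. Sampling one round per block is standard in online learning \cite{AK}. The square-root term in Theorem~\ref{thm:horizon} is the martingale variation bound from repeated games with incomplete information \cite{AM,Ney}. Theorem~\ref{thm:linear} combines gradient updates for inverse optimization \cite{BPS} with a theorem of Talagrand \cite{Tal}; a Bayesian relative of its $1/\eps^2$ rate appears in \cite{Eld}. The upper bound in Theorem~\ref{thm:afriat} uses a convexified packing in the sense of \cite{AMST}.

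\section{Background. The Masking Game}\label{sec:game}
\subsection{Probes, Responses and Masks}
\begin{definition}
A {\em decision problem} consists of a set $\Theta$ of strategies, a set of probes $\alpha$, a nonempty set $B(\alpha)$ of responses to each probe, and payoffs $r_\theta(\alpha,\beta)\in[0,1]$. The {\em loss} of a response is
\[
\ell_\theta(\alpha,\beta)=\sup_{b\in B(\alpha)}r_\theta(\alpha,b)-r_\theta(\alpha,\beta).
\]
\end{definition}
All these sets are arbitrary. In the setting of \cite{PKB}, $\theta$ is the budget function and the probe specifies a utility and a threshold. The payoff can be taken to be the utility less a penalty for overspending.

The game lasts $K$ rounds, and $K$ is known. Write $h_k=(\alpha_1,\beta_1,\dots,\alpha_k,\beta_k)$. An {\em adversary} $\adv$ chooses $\alpha_k$, possibly at random, after seeing $h_{k-1}$. A {\em policy} $P$ draws $\beta_k$ from $P(\cdot\,|\,h_{k-1},\alpha_k)$. We put
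\[
P(h_K)=\prod_{k=1}^K P(\beta_k\,|\,h_{k-1},\alpha_k)
\]
and write $\Pr_{P,\adv}$ for the law of $h_K$. All random choices have countable support, and logarithms are natural. Players may keep private memory, since conditioning on the history reduces them to the form above.

A {\em mask} is a family of policies $(P_\theta)_{\theta\in\Theta}$. A {\em blind policy} is a single policy $Q$ that does not depend on $\theta$. Let $\bar\ell_\theta=\frac1K\sum_k\ell_\theta(\alpha_k,\beta_k)$. A mask has {\em cost} $\eps$ if $\E\bar\ell_\theta\le\eps$ under $P_\theta$ for every $\theta$ and every adversary. It has {\em sure cost} $\eps$ if $\bar\ell_\theta\le\eps$ whenever $P_\theta(h_K)>0$. Both guarantees cover probes that are tailored to $\theta$.

\subsection{Leakage Against Any IRL Algorithm}
\begin{definition}
A mask has
\begin{itemize}
\item {\em DP leakage} $L$ if $P_\theta(h_K)\le e^LP_{\tilde\theta}(h_K)$ for all $\theta,\tilde\theta,h_K$;
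\item {\em maximal leakage} $L$ if $\sum_{h_K}\sup_\theta\Pr_{P_\theta,\adv}(h_K)\le e^L$ for every $\adv$;
\item {\em KL leakage} $L$ if some blind policy $Q$ satisfies $D(\Pr_{P_\theta,\adv}\|\Pr_{Q,\adv})\le L$ for all $\theta$ and $\adv$.
\end{itemize}
\end{definition}
The first notion is pure local differential privacy for the whole interaction. The second is that of \cite{IWK} and has a direct meaning for IRL. Fix any prior on $\theta$ and any criterion for a successful reconstruction. An adversary who does not know $\theta$ then succeeds with at most $e^L$ times the probability of the best guess made without data. The third notion bounds the mutual information between $\theta$ and $h_K$.

\begin{lemma}[\cite{LAR}]\label{lem:sim}
A mask has maximal leakage $L$ if and only if some blind policy $Q$ satisfies
\begin{equation}\label{eq:dom}
P_\theta(h_K)\le e^LQ(h_K)\quad\text{for all }\theta,h_K.
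\end{equation}
\end{lemma}
Hence each of the three notions implies the next. The proof also describes the probes that maximize the leakage of a given mask.

\subsection{Value of the Game}
Define
\begin{equation}\label{eq:Lambda}
\Lambda_K(\eps)=-\log\ \sup_{Q\text{ blind}}\ \inf_{\theta,\adv}\ {\Pr}_{Q,\adv}\big(\bar\ell_\theta\le\eps\big)
\end{equation}
and $\Lambda(\eps)=\sup_K\Lambda_K(\eps)$. With a single probe and $K=1$, $e^{\Lambda_K(\eps)}$ is the fractional covering number of \cite{CFH}.

\begin{theorem}[Value of the Masking Game]\label{thm:value}
Fix $K$, $\eps\ge0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] The infimum of the maximal leakage over masks with sure cost $\eps$ equals $\Lambda_K(\eps)$.
\item[(b)] Suppose a mask has cost $\eps$. If it has maximal leakage $L$, then $\Lambda_K(\eps+\delta)\le L+\log(1+\eps/\delta)$. If it has KL leakage $L$, then $\Lambda_K(\eps+\delta)\le(1+\eps/\delta)(L+\log2)$.
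\item[(c)] If a mask has cost $\eps$ and maximal leakage $L$, then some mask has cost $\eps+\delta$ and DP leakage $L+\log(1/\delta)$.
\end{enumerate}
\end{theorem}
The mask that attains (a) is a blind policy conditioned on being lucky. Parts (b) and (c) show that $\Lambda_K$ governs all three notions of leakage, with either notion of cost.

\section{I-IRL Against an Adversary Who Knows the Mask}\label{sec:main}
The same decision problem defines an RL problem, namely a contextual bandit. A {\em learner} does not know $\theta$. In round $k$ it sees $\alpha_k$, chooses $\beta_k$, and receives a bit $y_k$ with conditional mean $r_\theta(\alpha_k,\beta_k)$. The adversary sees all past responses and bits. The {\em regret} of an $n$-round learner is the supremum of $\E\bar\ell_\theta$ over $\theta$ and adversaries.

Let $\rho_n$ be the infimum of the regret over $n$-round learners. A learner can restart, so $n\rho_n$ is subadditive and
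\[
\rho=\lim_{n\to\infty}\rho_n=\inf_n\rho_n
\]
exists. The problem is {\em learnable} if $\rho=0$.

\subsection{Main Result. The Threshold for I-IRL Is the Regret of RL}
\begin{theorem}[I-IRL Is RL]\label{thm:main}
The following hold in every decision problem.
\begin{enumerate}
\item[(a)] An $n$-round learner with regret $\eps$ yields, for every horizon $K$, a mask with cost $\eps$ and maximal leakage $n\log2$. Hence, if $\eps>\rho$, then $\Lambda(\eps)<\infty$, and there is a finite $L$ such that for every $K$ some mask has cost $\eps$ and DP leakage $L$.
\item[(b)] If a mask with horizon $K$ has cost $\eps<\rho$ and leakage $L$ in any of the three senses, then
\[
L\ge2K(\rho-\eps)^2 .
\]
\end{enumerate}
\end{theorem}

\noindent{\em Discussion.} The mask in (a) is simple. The decision maker splits the horizon into $n$ blocks and responds as the learner would. At the end of each block, it trains the learner on one random probe from that block, using a simulated reward bit. Only these $n$ bits depend on $\theta$.

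Part (b) says that no other use of $\theta$ lowers the threshold. A mask may use its knowledge of $\theta$ in any way, while a learner sees only noisy rewards and may face infinitely many actions. Even so, masks whose leakage is sublinear in $K$ perform no better in the limit than learners.

The constant $2$ cannot be increased. Let $\Theta=\{0,1\}^{\mathbb N}$, and let probe $i$ pay $1$ for the response $\theta_i$ and $0$ for the other bit. Then $\rho=1/2$. Flipping each answer with probability $\eps$ has KL leakage $(2+o(1))K(1/2-\eps)^2$ as $\eps\to1/2$.

Theorems~\ref{thm:value} and \ref{thm:main} together give the identity
\begin{equation}\label{eq:rho}
\rho=\inf_{K\ge1,\ \eps\ge0}\Big\{\eps+\sqrt{\Lambda_K(\eps)/(2K)}\Big\}.
\end{equation}
In particular, a contextual bandit is learnable if and only if $\Lambda(\eps)<\infty$ for all $\eps>0$. The criterion \eqref{eq:Lambda} makes no reference to feedback or exploration.

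The first step towards (b) is that a longer horizon gives the adversary almost no advantage.

\begin{theorem}[Extending the Horizon]\label{thm:horizon}
Suppose a mask with horizon $n$ has cost $\eps$ and leakage $L$ in one of the three senses. Then for every $K$ there is a mask with horizon $K$, cost $\eps+\sqrt{L/(2n)}$, and leakage $L$ in the same sense.
\end{theorem}
Let $v_K(L)$ be the infimum of the cost at horizon $K$ and leakage $L$. Theorem~\ref{thm:horizon} shows that $v_K(L)$ converges to $v(L)=\sup_Kv_K(L)$, with
\[
0\le v(L)-v_K(L)\le\sqrt{L/(2K)} .
\]
Theorem~\ref{thm:main} shows that $v(L)$ decreases to $\rho$ as $L\to\infty$.

\subsection{Finite Sample Complexity}
Let $n(\eps)=\min\{n:\rho_n<\eps\}$ be the sample complexity of RL. Below, $C$ denotes a universal constant.

\begin{theorem}[Leakage and Sample Complexity]\label{thm:sample}
Let $\eps\ge0$, $\delta\in(0,1/2]$ and $J=\Lambda(\eps)+\log(1/\delta)$. Then
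\begin{align}
\Lambda(\eps+\delta)&\le n(\eps)\log2+\log(1+\eps/\delta),\label{eq:s1}\\
n(\eps+\delta)&\le C\delta^{-2}e^{\Lambda(\eps)}J\log(1/\delta).\label{eq:s2}
\end{align}
If every probe has at most $A$ responses, then also
\begin{equation}\label{eq:s3}
n(\eps+\delta)\le CA\delta^{-2}J .
\end{equation}
\end{theorem}
So, for a fixed number of responses and fixed accuracy, the leakage is comparable to the number of samples that RL needs. The exponential in \eqref{eq:s2} is necessary in general. A bandit with one good arm among $A$ has $\Lambda\le\log A$, but needs order $A$ samples.

\section{Examples. I-IRL for Budgets, Rewards and Preferences}\label{sec:examples}
\subsection{Hard Budgets Cannot Be Hidden}
Let $\theta\in[0,1]$ be a budget. A probe $\alpha\in[0,1]$ offers a task that needs $\alpha$ units. Accepting pays $1$ if $\alpha\le\theta$ and $0$ otherwise, and declining pays $1/2$. Tossing a coin has regret $1/4$. No learner does better when $\theta$ has fair random binary digits and the probes follow a bisection search for $\theta$. Thus $\rho=1/4$, and any cost below $1/4$ forces leakage linear in $K$. The next result shows that a Lipschitz penalty for overspending changes this completely.

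\subsection{Linear Budgets and Rewards}
Let $\Theta$ be the Euclidean unit ball of $\R^d$, and suppose
\begin{equation}\label{eq:glm}
r_\theta(\alpha,\beta)=F_\alpha\big(\beta,\ip{\theta}{\phi_\alpha(\beta)}\big),
\end{equation}
where the features $\phi_\alpha(\beta)\in\R^d$ are known and each $F_\alpha(\beta,\cdot):\R\to[0,1]$ is known and $1$-Lipschitz. Let $X_\alpha=\phi_\alpha(B(\alpha))$. The Gaussian width of a set $X$ is $w(X)=\E\sup_{x\in X}|\ip Gx|$, where $G$ is a standard Gaussian vector.

\begin{theorem}[Leakage of Linear Strategies]\label{thm:linear}
Let $w,\eps>0$.
\begin{enumerate}
\item[(a)] If $w(X_\alpha)\le w$ for all $\alpha$, then $\Lambda(\eps)\le Cw^2/\eps^2$.
\item[(b)] Let $X=-X$ be a compact subset of the unit ball of $\R^{d_0}\subseteq\R^d$, with $w(X)=w$. Suppose every orthogonal image of $X$ is the response set of a probe with payoff $(1+\ip\theta\beta)/2$. If
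\[
D_0=\min\{d,\lfloor w^2/(25\eps^2)\rfloor\}\ge d_0,
\]
then for all large $K$, cost $\eps$ requires KL leakage at least $D_0/10$. In particular $\Lambda(\eps)\ge D_0/10$.
\end{enumerate}
\end{theorem}
The upper bound involves neither $d$ nor $K$. By (b), it is tight up to a constant for every symmetric shape of response set, once $\eps$ is small and $d$ is large. For $\theta$ uniform on $\{\pm d^{-1/2}\}^d$, part (a) and Hoeffding's inequality show that any unit-norm IRL estimate $\hat\theta$ obeys
\begin{equation}\label{eq:corr}
\Pr\big(\ip\theta{\hat\theta}\ge t\big)\le\exp\big(Cw^2/\eps^2-dt^2/2\big),\quad t\ge0.
\end{equation}
When $d\gg w^2/\eps^2$, the estimate is nearly orthogonal to the truth, however many probes are sent.

{\em Cognitive radar.} In the radar example of \cite{PKB}, the secret is the price vector $\theta$ in the budget $\ip\theta\beta\le\gamma$. Suppose each probe leaves $A\ge2$ waveforms of norm at most $1$ available. Let the payoff be the normalized signal-to-interference-plus-noise ratio less a Lipschitz penalty for overspending, rescaled to fit \eqref{eq:glm}. Since $w^2\le2\log(2A)$, leakage $O(\log A/\eps^2)$ suffices.

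{\em MDPs.} Let a probe be any finite MDP with $H$ steps, $A\ge2$ actions and rewards $\ip\theta{\phi(s,a)}$. Assume the features along each trajectory sum to a vector of norm at most $1$. The response is a policy, which the adversary sees in full. The payoff is $(1+\text{expected return})/2$.

If the transition randomness is drawn in advance, every policy follows one of $A^H$ action sequences. Hence $w^2\le2\log(2A^H)$, whatever the number of states. Conversely, a deterministic tree can carry any rotation of the cube $\{\pm d_0^{-1/2}\}^{d_0}$ on its leaves, where $d_0=\lfloor H\log_2A\rfloor$. This cube has $w^2=2d_0/\pi$. So for $\eps\le1/7$ and $d\ge H\log A/\eps^2$,
\[
\Lambda(\eps)\asymp H\log A/\eps^2 .
\]

{\em A fixed decoy fails.} A natural mask draws a perturbed strategy $\tilde\theta\in\Theta$ once and optimizes for it. Consider probes that offer either $(1+\ip\theta v)/2$, for a unit vector $v$, or a known payoff. Here $w\le1$. Bisection finds a point $\hat\theta$ within $\eps$ of $\tilde\theta$ in $O(d\log(d/\eps))$ probes. The probe with $v$ along $\theta-\hat\theta$ and known payoff $(1+\ip{\hat\theta}v+2\eps)/2$ then causes loss at least $(\|\theta-\hat\theta\|-2\eps)/2$, and it can be repeated. For large $K$, cost $\eps$ therefore forces $\E\|\theta-\hat\theta\|\le6\eps$. The adversary recovers $\theta$, in contrast with \eqref{eq:corr}.

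\subsection{Afriat's Model}
Let $\Theta$ consist of all continuous nondecreasing utilities $u$ on $[0,1]^m$, where $m\ge2$. A probe is a unit price vector $p\in\R^m_+$ and an income $y\ge0$. A response is a bundle $\beta\in[0,1]^m$ with $\ip p\beta\le y$. Following the money-metric approach to efficiency \cite{Var}, let the loss be
\[
\sup\{y-\ip px:\ x\in[0,1]^m,\ u(x)>u(\beta)\},
\]
clipped to $[0,1]$. This is the most money that could be saved while buying a better bundle. Optimal bundles have loss $0$, and the payoff is one minus the loss.

\begin{theorem}[Leakage of Preferences]\label{thm:afriat}
There are constants $c_m,C_m>0$ such that, for all small $\eps$,
\[
c_m\eps^{-(m+1)/2}\le\Lambda(\eps)\le C_m\eps^{-(m+1)/2}\log(1/\eps).
\]
The lower bound already holds for KL leakage, non-adaptive probes, and concave strictly increasing utilities.
\end{theorem}
Thus arbitrary monotone preferences can be masked with bounded leakage. No smoothness or convexity is needed, and concavity does not improve the exponent.

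\section{Conclusion and Extensions}
Against an adversary who knows the mask, bounded leakage is possible at every cost above the limiting regret of RL and at no cost below it. Masks with bounded leakage are obtained by running a learner on one's own strategy.

Some questions remain. Theorem~\ref{thm:main} does not describe the critical cost $\eps=\rho$, and our masks need to know $K$. Its converse concerns the three worst-case notions of leakage. It does not assert that mutual information grows linearly under a fixed prior when the probes cannot depend on $\theta$. We have also not removed the logarithm from Theorem~\ref{thm:afriat}.

\section{Appendix}
We write $h\alpha\beta$ for the history $h$ extended by one round. For a distribution $q$ on responses, $\ell_\theta(\alpha,q)$ is the mean loss.

\subsection{Proof of Lemma~\ref{lem:sim}}
If \eqref{eq:dom} holds, multiply by the probabilities of the probes and sum over $h_K$. For the converse, put $S(h_K)=\sup_\theta P_\theta(h_K)$ and define recursively
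\[
S(h,\alpha)=\sum_\beta S(h\alpha\beta),\qquad S(h)=\sup_\alpha S(h,\alpha).
\]
By backward induction, $S(\emptyset)$ is the supremum of $\sum_{h_K}\sup_\theta\Pr_{P_\theta,\adv}(h_K)$ over deterministic adversaries. It is approached by choosing near-maximizers of $S(h,\cdot)$. So $S(\emptyset)\le e^L$.

Set $Q(\beta|h,\alpha)=S(h\alpha\beta)/S(h,\alpha)$, with an arbitrary choice if the denominator is zero. If $S(h_K)>0$, then
\[
Q(h_K)\ge\prod_k\frac{S(h_k)}{S(h_{k-1})}\ge e^{-L}S(h_K).
\]
This is \eqref{eq:dom}.\done

\subsection{Proof of Theorem~\ref{thm:value}}
(a) Let $Q$ be blind, with $\Pr_{Q,\adv}(\bar\ell_\theta\le\eps)\ge p>0$ for all $\theta,\adv$. Fix $\theta$. Put $W(h_K)=\mathbf 1\{\bar\ell_\theta\le\eps\}$ and
\begin{equation}\label{eq:W}
\begin{aligned}
W(h,\alpha)&=\textstyle\sum_\beta Q(\beta|h,\alpha)W(h\alpha\beta),\\
W(h)&=\textstyle\inf_\alpha W(h,\alpha).
\end{aligned}
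\end{equation}
Adversaries that choose near-minimizers show that $W(\emptyset)\ge p$. At histories with $W(h)>0$, define
\[
P_\theta(\beta|h,\alpha)=Q(\beta|h,\alpha)\,W(h\alpha\beta)/W(h,\alpha).
\]
This policy only reaches histories with $W>0$, so its sure cost is $\eps$. On the histories that it reaches,
\[
\frac{P_\theta(h_K)}{Q(h_K)}\le\prod_k\frac{W(h_k)}{W(h_{k-1})}\le\frac1p .
\]
By Lemma~\ref{lem:sim} the maximal leakage is $\log(1/p)$. Conversely, for a mask with sure cost $\eps$ and maximal leakage $L$, \eqref{eq:dom} gives $\Pr_{Q,\adv}(\bar\ell_\theta\le\eps)\ge e^{-L}$.

(b) By Markov's inequality, the event $\{\bar\ell_\theta\le\eps+\delta\}$ has probability at least $a=\delta/(\eps+\delta)$ under $P_\theta$. Let $q$ be its probability under $Q$, against the same adversary. For maximal leakage, \eqref{eq:dom} gives $q\ge ae^{-L}$. For KL leakage, data processing gives $L\ge a\log(1/q)-\log2$.

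(c) Take $Q$ from \eqref{eq:dom}. Follow $Q$ throughout with probability $\delta$, and otherwise follow $P_\theta$. The cost rises by at most $\delta$. For every $\theta$, the new probability of $h_K$ lies between $\delta Q(h_K)$ and $e^LQ(h_K)$.\done

\subsection{A Sampling Lemma}
An {\em $n$-step tutor} works as follows. At step $j$ an adversary, who sees the record $g_{j-1}=(a_1,s_1,\dots,a_{j-1},s_{j-1})$, chooses a probe $a_j$. The tutor then draws a message $s_j$ from $T_\theta(\cdot|g_{j-1},a_j)$. Leakage is defined as for masks, with messages in place of responses.

The tutor comes with a response rule $q(\cdot|g,a)$ that does not depend on $\theta$. Its {\em lagged cost} is the supremum, over $\theta$ and adversaries, of
\begin{equation}\label{eq:lag}
\frac1n\sum_{j=1}^n\E\,\ell_\theta\big(a_j,q(\cdot|g_{j-1},a_j)\big).
\end{equation}
The response at step $j$ does not use the message $s_j$.

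\begin{lemma}\label{lem:stretch}
An $n$-step tutor with lagged cost $\eps$ and leakage $L$ yields, for every $K$, a mask with horizon $K$, cost $\eps$, and leakage $L$ in the same sense.
\end{lemma}

{\em Proof.} Make $nK$ slots. Slot $t$ belongs to round $\lceil t/n\rceil$ and to block $\lceil t/K\rceil$, and it carries the probe of its round.

When $\alpha_k$ arrives, process the $n$ slots of round $k$ in order. After the last slot of block $j$, let $a_j$ be the probe of a uniformly random slot of that block, and draw $s_j$ from $T_\theta(\cdot|g_{j-1},a_j)$. To answer $\alpha_k$, pick a uniformly random slot of round $k$. If it lies in block $j$, draw $\beta_k$ from $q(\cdot|g_{j-1},\alpha_k)$.

The expected average loss of this mask is the mean, over all slots, of $\E\,\ell_\theta(\alpha,q(\cdot|g_{j-1},\alpha))$, where $\alpha$ is the slot's probe and $j$ its block. The slot that supplies $a_j$ is drawn with fresh randomness after block $j$ ends. So the mean over block $j$ equals the $j$th term of \eqref{eq:lag}. Given everything generated earlier, $s_j$ has law $T_\theta(\cdot|g_{j-1},a_j)$. The rest of the system therefore acts as an adversary for the tutor, and the cost is at most $\eps$.

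Only the messages depend on $\theta$. Thus $P_\theta(h_K)$ is a sum of terms $T_\theta(g_n)$ with nonnegative coefficients that do not depend on $\theta$. Replacing $T_\theta$ by a blind message policy $T_0$ gives a blind policy $Q$ with the same coefficients. The DP inequality and \eqref{eq:dom} therefore pass from the tutor to the mask.

For KL leakage, compare the joint laws of all variables under $T_\theta$ and under $T_0$. By the chain rule, their divergence is
\[
\textstyle\sum_j\E\,D\big(T_\theta(\cdot|g_{j-1},a_j)\,\big\|\,T_0(\cdot|g_{j-1},a_j)\big).
\]
This is the tutor's divergence against the adversary just described, so it is at most $L$. Data processing completes the proof.\done

\subsection{Proof of Theorem~\ref{thm:horizon}}
In each of the three senses, some blind policy $Q$ certifies KL leakage $L$. Use the given mask as the tutor, with its responses as messages, and take $q=Q$.

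Fix $\theta$ and an adversary. Let $\Delta_j$ be the divergence of $P_\theta(\cdot|g_{j-1},a_j)$ from $Q(\cdot|g_{j-1},a_j)$. The chain rule gives $\sum_j\E\Delta_j\le L$. Losses lie in $[0,1]$, so by Pinsker's and Jensen's inequalities \eqref{eq:lag} is at most
\[
\eps+\frac1n\sum_{j=1}^n\E\sqrt{\Delta_j/2}\le\eps+\sqrt{L/(2n)} .
\]
Now apply Lemma~\ref{lem:stretch}.\done

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let the tutor's message be a pair $(b_j,y_j)$. Here $b_j$ is the learner's response to $a_j$, and $y_j$ is a bit with mean $r_\theta(a_j,b_j)$. Let $q$ be the learner's rule. The lagged cost is then the learner's regret.

Let $T_0$ be the same process with fair bits $y_j$. Then $T_\theta(g_n)\le2^nT_0(g_n)$, and Lemma~\ref{lem:stretch} gives the first claim. If $\eps>\rho$, choose $n$ and $\delta\in(0,1)$ with $\rho_n<\eps-\delta$, and apply Theorem~\ref{thm:value}(b) and (c).\done

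\subsection{Proof of Theorem~\ref{thm:sample}}
Inequality \eqref{eq:s1} follows from Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:value}(b). For the other two, assume $\Lambda(\eps)<\infty$ and put
\[
p=e^{-\Lambda(\eps)}/2,\qquad N=\lceil p^{-1}\log(4/\delta)\rceil .
\]
For any horizon $n$, there is a blind policy $Q$ with $\Pr_{Q,\adv}(\bar\ell_\theta\le\eps)\ge p$ for all $\theta,\adv$. The learner runs $N$ copies of $Q$ on the actual probes. Copy $i$ keeps its own history $h^i_k$ and draws its responses with fresh randomness.

{\em Some copy is lucky.} Fix $\theta$ and an adversary, who may even see all the copies. Let $W$ be as in \eqref{eq:W}, with horizon $n$. For every probe $\alpha$ and $\beta\sim Q(\cdot|h,\alpha)$,
\[
\E[1-W(h\alpha\beta)]=1-W(h,\alpha)\le1-W(h).
\]
Given the past and the probe, the copies draw independently. Hence $\prod_i(1-W(h^i_k))$ is a supermartingale in $k$. It starts at a value of at most $(1-p)^N\le\delta/4$. It ends at the indicator that every copy has average loss above $\eps$. So the best copy has expected average loss at most $\eps+\delta/4$.

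{\em The learner competes with the best copy.} Treat the copies as $N$ arms and run Exp3.P. For the analysis, in each round we draw a reward bit for every response proposed by a copy, before the learner chooses. Against adaptive rewards in $[0,1]$, the total reward of Exp3.P falls short of that of the best arm in hindsight by at most $7\sqrt{nN\log N}$ in expectation \cite[Sec.~3.2]{BCB}.

By the Azuma--Hoeffding maximal inequality, replacing the bits by their means changes the expected total of the best arm by at most $\sqrt{(n\log N)/2}$. Therefore
\[
\rho_n\le\eps+\delta/4+8\sqrt{N\log N/n}.
\]
Since $\log N\le CJ$, this gives \eqref{eq:s2}.

With at most $A$ responses, run Exp4.P instead. Its experts are the copies and one uniformly random expert. Put $M=\log(4(N+1)/\delta)$. If $M\le An$, its shortfall from the best expert is at most $6\sqrt{AnM}$ with probability at least $1-\delta/4$ \cite{BLL}. Hence $\rho_n\le\eps+\delta/2+7\sqrt{AM/n}$. Since $M\le CJ$, this gives \eqref{eq:s3}.\done

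\subsection{Proof of Theorem~\ref{thm:main}(b)}
It suffices to treat KL leakage. Let a mask with horizon $K$ have cost $\eps$ and KL leakage $L$. Put $\eps_1=\eps+\sqrt{L/(2K)}$. By Theorem~\ref{thm:horizon}, at every horizon some mask has cost $\eps_1$ and KL leakage $L$.

By Theorem~\ref{thm:value}(b), $\Lambda(\eps_1+\delta)<\infty$ for every $\delta\in(0,1/2]$. By \eqref{eq:s2}, $n(\eps_1+2\delta)$ is finite, so $\rho<\eps_1+2\delta$. Letting $\delta\to0$ gives $\rho\le\eps+\sqrt{L/(2K)}$, which is the claim.\done

\subsection{Proof of Theorem~\ref{thm:linear}}
(a) Write $\|z\|_\alpha=\sup_{x\in X_\alpha}|\ip zx|$. A response that maximizes $F_\alpha(\beta,\ip z{\phi_\alpha(\beta)})$ to within $\xi$ has loss at most $2\|\theta-z\|_\alpha+\xi$. Points of $X_\alpha$ have norm at most $\sqrt{\pi/2}\,w$. So if $\eps\ge3w$, taking $z=0$ shows that $\Lambda(\eps)=0$. Assume from now on that $\eps<3w$.

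We use the convex hull form of Talagrand's majorizing measure theorem \cite{Tal}. It gives a universal constant $C_0$ and, for each $\alpha$, vectors $u_1,u_2,\dots$ of norm at most $1$ with the following property. The set $X_\alpha\cup-X_\alpha$ lies in the closed convex hull of $0$ and the points $C_0w\,u_i/\sqrt{\log(i+1)}$.

Define an $n$-step tutor with step size $\eta=n^{-1/2}$. It keeps an estimate $z$, initially $0$. At step $j$, using the vectors of the probe $a_j$, let
\[
t_j=\max\Big\{0,\ \sup_i\frac{\ip{\theta-z}{u_i}}{\sqrt{\log(i+1)}}\Big\}.
\]
Then $\|\theta-z\|_{a_j}\le C_0wt_j$. If $t_j\le\eta$, the message is $s_j=0$. Otherwise the supremum is attained, because its terms tend to $0$. In that case the message $s_j$ is a maximizing index $i$, and $z$ moves by $\eta\sqrt{\log(i+1)}\,u_i$. The estimate is a function of the record alone. The rule $q$ optimizes for the estimate held before the move, to within $w\eta$.

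Each move reduces $\|\theta-z\|^2$ by at least
\[
(2\eta t_j-\eta^2)\log(s_j+1)\ge\eta t_j\log(s_j+1).
\]
The reductions sum to at most $1$. Hence
\[
\sum_j\log(s_j+1)\le n,\qquad\frac1n\sum_jt_j\le\eta+\frac{\eta}{\log2}.
\]
The lagged cost is therefore at most $(5C_0+1)w/\sqrt n$.

Let $T_0$ send each message $i\ge0$ with probability $6/(\pi^2(i+1)^2)$. Every record that the tutor can produce has $T_0(g_n)\ge(6/\pi^2)^ne^{-2n}\ge e^{-3n}$. So the maximal leakage is $3n$. Take $n=\lceil4(5C_0+1)^2w^2/\eps^2\rceil$, and apply Lemma~\ref{lem:stretch} and Theorem~\ref{thm:value}(b). This gives $\Lambda(\eps)\le3n+\log2\le Cw^2/\eps^2$.

(b) Work in $\R^{D_0}$, and let $\sigma_X(v)=\max_{x\in X}\ip vx$. Let $a$ be the mean of $\sigma_X$ over the unit sphere. Then $w=a\,\E\|G\|\le a\sqrt{D_0}$, so $a\ge5\eps$.

The functions $\sigma_{UX}$, for orthogonal $U$, are $1$-Lipschitz. Apply the law of large numbers to Haar-random $U$ on a finite net of the sphere. For all large $K$, this gives $U_1,\dots,U_K$ with
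\[
0.9a\le\frac1K\sum_k\sigma_{U_kX}(v)\le1.1a\quad\text{for all unit }v .
\]
Send these $K$ probes, and let $\bar\beta$ be the mean response. The upper inequality gives $\|\bar\beta\|\le1.1a$. The lower inequality and cost $\eps$ give $\E\ip\theta{\bar\beta}\ge0.9a-2\eps\ge0.5a$ for every unit $\theta\in\R^{D_0}$.

Draw $\theta$ uniformly from $\{\pm D_0^{-1/2}\}^{D_0}$. Then $\E e^{\ip\theta v}\le e^{\|v\|^2/(2D_0)}$ for each fixed $v$. KL leakage $L$ implies $I(\theta;h_K)\le L$. The Donsker--Varadhan inequality now gives
\[
\E\ip\theta{\bar\beta}\le1.1a\sqrt{2L/D_0}.
\]
Hence $L\ge D_0/10$.\done

\subsection{Proof of Theorem~\ref{thm:afriat}}
{\em Upper bound.} Take the grid in $[0,1]^m$ with mesh $1/\lceil2\sqrt m/\eps\rceil$, and sort it by decreasing utility. Keep the first point. Keep each later point if its distance from the convex hull of the points kept so far exceeds $\eps/2$. Answer a probe with the first affordable point of the resulting list, or with $0$ if there is none.

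Suppose $\ip px\le y-\eps$, and round $x$ up to a grid point $\tilde x$. Then $u(\tilde x)\ge u(x)$ and $\ip p{\tilde x}\le y-\eps/2$. Either $\tilde x$ is kept, or it lies within $\eps/2$ of the hull of earlier kept points. In the second case one of those points is affordable. In both cases the response has utility at least $u(x)$. So its loss is at most $\eps$.

Let $\mathcal B$ be the unit ball. Suppose $z$ is kept when the current hull is $Y$. A cap of $z+\mathcal B$ of height $\eps/2$ then lies outside $Y+\mathcal B$. So the volume of $Y+\mathcal B$ grows by at least a constant, depending on $m$, times $\eps^{(m+1)/2}$. This volume never exceeds $3^m$. The list therefore has $O_m(\eps^{-(m+1)/2})$ points.

The logarithm of the number of possible lists is thus $O_m(\eps^{-(m+1)/2}\log(1/\eps))$. A blind policy that follows a uniformly random list gives the upper bound through \eqref{eq:Lambda}.

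{\em Lower bound.} Put $a=\sqrt{8\eps}$ and $o=(3/4,\dots,3/4)$. Choose a $14a$-separated set of order $a^{-(m-1)}$ unit vectors $p$, with all entries at least $1/(2\sqrt m)$. For each $p$, fix a unit vector $e\perp p$. Choose order $a^{-2}$ radii $R\in[1/4,1/2]$, spaced $3a^2$ apart. The number $M$ of pairs $(p,R)$ is of order $\eps^{-(m+1)/2}$.

Assign a sign $s\in\{\pm1\}$ to each pair. Form the observation that bundle $x$ is chosen at prices $q$, where
\[
x=o-Rp+sae,\qquad q=p+sae .
\]
For small $\eps$, we have $x\in[0,1]^m$ and $q>0$.

Take a second observation, marked by tildes, and let $t=\|p-\tilde p\|$. We have $\ip p{\tilde p}=1-t^2/2$, $|\ip p{\tilde e}|\le t$ and $|\ip e{\tilde p}|\le t$. Expanding gives
\[
\ip q{\tilde x-x}\ge R-\tilde R+t^2/8-3at/2-2a^2 .
\]
If $\tilde R\le R$, the right side is positive, because either $t\ge14a$, or $t=0$ and $R-\tilde R\ge3a^2$. So the radius strictly increases along every direct revealed preference between distinct observations, and there are no cycles.

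Afriat's theorem \cite{Afriat} states that such data are rationalized by a continuous, concave, strictly increasing utility. Thus each assignment of signs has such a utility $u$, with each $x$ optimal among the bundles $b$ satisfying $\ip qb\le\ip qx$. In particular, $\ip q\beta<\ip qx$ implies $u(\beta)<u(x)$.

For each pair $(p,R)$, put $x_0=o-Rp$ and send the probe with prices $p$ and income $y=\ip p{x_0}+a^2/2$. These $K=M$ probes do not depend on the signs. From the response $\beta$, guess that $s$ is the sign of $\ip e{\beta-x_0}$. If the guess is wrong, then
\[
\ip q{\beta-x}=\ip p{\beta-x_0}+sa\ip e{\beta-x_0}-a^2\le-a^2/2 .
\]
Then $u(x)>u(\beta)$, and the loss is at least $y-\ip px=4\eps$.

With cost $\eps$, the expected fraction of wrong guesses is therefore at most $1/4$. For independent fair signs, Fano's inequality shows that the mutual information between the signs and $h_K$ is at least $M/8$. This bounds the KL leakage from below. By Theorem~\ref{thm:value}(a), it also bounds $\Lambda(\eps)$.\done

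\end{document}
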